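# Quantile Reinforcement Learning with Pruned Frontiers: A Sharp Threshold at Twice the Cap

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact planners for smoothed quantile objectives keep a frontier of return laws at every stage and state, and implementations prune each frontier to a few laws. We ask what pruning costs in data. Suppose a learner may keep $M$ laws per frontier and only has to match the best policy expressible with $K\le M$ laws. For every fixed $K$, we find a sharp threshold at $M=2K$. Consider $S$ states, $A$ actions, horizon $H$ and a small left plateau $\rho$, with $S$ and $H$ at least polylogarithmic in the other parameters. The minimax exact quantile regret is $\widetilde\Theta(S^2AH^2/\rho^2)$ whenever $M\le 2K-1$. For $M\ge2K$, it lies between $\Omega(SAH^2/\rho^2)$ and $\widetilde O(SAH^4/\rho^2)$. In particular, a learner that deploys Markov policies pays quadratically in $S$ to match the best Markov policy, while one bit of memory makes the leading term linear.

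## 1 Introduction

Reinforcement learning (RL) usually maximizes the expected return. When the decision maker cares about what is achieved with a prescribed probability, a quantile of the return is a more suitable objective. Optimal policies for a quantile depend on the history of the episode [11], so a planner must carry more than one number per state.

Alipour-Vaezi, Zhong and Khodadadian [1] recently gave a learning algorithm for this objective, UCB–BQRL. Its planner, EVI–BQ, stores at each stage and state the *frontier* of all achievable return laws. Each law has a label recording how to achieve it. Their regret analysis uses the full frontier, but their experiments prune it: the implemented learner keeps one law per frontier, and the reference planner keeps at most sixteen. They treat pruning as a source of planning error.

We set planning error aside by pruning the benchmark too, and ask a statistical question.

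> How many laws per frontier must a learner keep in order to match, without wasting data, the best policy that keeps $K$?

The obvious guess is $K$, since the benchmark is then within reach. This guess is correct for the expected return. For quantiles, the answer is $2K$.

A pruned policy must merge histories that call for different continuations. Which history to sacrifice depends on which is more likely, and this choice can recur at every successor of a state–action pair. The resulting value behaves like an $\ell_1$ distance, whose estimation takes nearly $S$ times as many samples as that of a mean.

With $2K$ laws, the learner can graft a second pruned policy onto any one branch of the first. If some graft gains a lot, crude estimates suffice to beat the benchmark. Otherwise, every branch is nearly optimal for the histories that reach it. The continuation values then lie near a small family of vectors, on which the empirical kernel is accurate.

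**Contributions.**

- **A learning algorithm for capped frontiers.** We introduce CF–QRL, which uses its additional labels only when they win by a margin.
- **A high-probability regret bound.** With $2K$ labels, the leading term of the regret is linear in $S$ (Theorem 1).
- **An information-theoretic lower bound.** With $2K-1$ labels, every learner has regret quadratic in $S$. This bound is tight in $S$, $A$, $H$ and $\rho$ up to logarithms (Theorem 2 and Corollary 1).

## 2 Related Work

### 2.1 Risk-Sensitive MDPs

Quantile dynamic programming with a known kernel was developed in [11]. Regret bounds with an unknown kernel appear in [2] and [1]. For conditional value-at-risk, Wang, Kallus and Sun [15] and Chen [5] obtain leading terms with optimal dependence on $S$. All these analyses let the deployed policy track an accumulated reward, a quantile level or the full history. We know of no earlier work that compares the caps of the learner and the benchmark.

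### 2.2 Dependence on the Number of States

Azar, Osband and Munos [4] avoid the cost of $\ell_1$ confidence sets by applying concentration to the optimal value function. We need a substitute, because the best capped policy need not satisfy a Bellman optimality equation.

Quadratic dependence on $S$ is known to be necessary when one must plan for all reward functions [9]. Here there is one known reward function. Our exploration rule uses the $1/n$ bonuses of Ménard et al. [13], and our hard instances begin with the waiting state and tree of Domingues et al. [7].

### 2.3 Improper Learning and Functional Estimation

Leaving the benchmark class is known to help in aggregation [3] and multiclass classification [6]. Our two-case argument is in the spirit of Audibert's star estimator [3], which combines two predictors. Our lower bound uses the moment-matching method for $\ell_1$-type functionals [10, 14, 8], of which we prove the version needed.

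## 3 Preliminaries

We use the model of [1]. An MDP has $S$ states, $A$ actions, stages $h=0,\dots,H-1$ and an initial state $\bar s$. The kernels $P_h^\star$ are unknown. The rewards $r_h(s,a)\in[0,1]$ are known and deterministic. Let $\mathcal V$ be the finite set of all sums $\sum_h r_h(s_h,a_h)$.

Fix $\tau\in(0,1)$ and let $Q_\tau(X)=\inf\{x:\mathbb P(X\le x)\ge\tau\}$. For a deterministic policy $\pi$, let $V^\pi$ be the $\tau$-quantile of its return. Let $p(\pi,v)$ be the probability that the return is at least the *target* $v$. Returns have finite support, so

$$V^\pi\ge v\iff p(\pi,v)>1-\tau. \tag{1}$$

**Definition 1 (Capped policies).** A *$K$-capped system* assigns between one and $K$ labels to every stage $h<H$ and state $s$. A label $L$ at $(h,s)$ specifies an action and, for each state $s'$, a label $L_{s'}$ at $(h+1,s')$. Stage $H$ has one terminal label.

A label at $(0,\bar s)$ defines a policy: play the action of the current label $L$, and move to $L_{s'}$ on observing $s'$. The set of these policies is $\Pi_K$.

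Any version of EVI–BQ that keeps at most $K$ laws per frontier returns a policy in $\Pi_K$, whatever its pruning rule. Equivalently, $\Pi_K$ consists of the deterministic policies with $K$ memory states. Thus $\Pi_1$ is the Markov class, and for large enough $K$ we recover the class $\Pi_{\rm det}$ of [1].

**Definition 2 (Capped value and plateau).** Set

$$V_K^\star=\max_{\pi\in\Pi_K}V^\pi,\qquad p_K^\star(v)=\max_{\pi\in\Pi_K}p(\pi,v),\qquad \rho_{\tau,K}=p_K^\star(V_K^\star)-(1-\tau).$$

The number $\rho_{\tau,K}>0$ is the widest left plateau at level $\tau$ among the optimal policies of $\Pi_K$. The threshold $\rho_\tau$ of [1] is the narrowest plateau among all deterministic policies, so $\rho_{\tau,K}\ge\rho_\tau$.

An *$M$-capped learner* chooses, possibly at random, a policy $\pi^t\in\Pi_M$ before each episode $t$. Its own storage and computation are unrestricted. Its regret against $\Pi_K$ is

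$$\operatorname{Reg}_{\tau,K}(T)=\sum_{t=0}^{T-1}\big[V_K^\star-V^{\pi^t}\big]_+ .$$

Beating the benchmark therefore earns no credit.

## 4 Quantile Learning with Capped Frontiers

We first present the algorithm and the accuracy of its planning step. We then give the regret bounds.

### 4.1 CF–QRL Algorithm

Let $N_h^t(s,a)$ and $\widehat P^t$ be the counts and empirical kernel before episode $t$, with unvisited rows uniform. Let $\widehat p_t(\pi,v)$ be the analogue of $p(\pi,v)$ under $\widehat P^t$. For $\delta\in(0,1)$, define

$$\iota=\log\frac{24SAHT^2}{\delta},\qquad u_h^t(s,a)=\min\Big\{1,\frac{400S\iota}{N_h^t(s,a)}\Big\},\qquad Z_t=\min\Big\{1,\sum_h u_h^t(S_h,A_h)\Big\}.$$

Here $u_h^t=1$ on unvisited rows. The *uncertainty* $\widehat U_t(\pi)$ is the expectation of $Z_t$ under $\pi$ and $\widehat P^t$.

The algorithm deploys policies in $\Pi_{K'}$, where $K'\in\{K,2K\}$. Given a buffer $\beta_t$, its tolerance is

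$$\varepsilon_t=\begin{cases}\beta_t/3,&K'=K,\\[1mm] \min\Big\{\dfrac{\beta_t\sqrt S}{3H},\ \Big(\dfrac{\beta_t}{3HS\sqrt K}\Big)^{2/3}\Big\},&K'=2K.\end{cases} \tag{2}$$

Its score charges a penalty for leaving the benchmark class:

$$I_t(\pi,v)=\widehat p_t(\pi,v)-\varepsilon_t\mathbf 1\{\pi\notin\Pi_K\},\qquad I_t^\star(v)=\max_{\pi\in\Pi_{K'}}I_t(\pi,v).$$

**Algorithm 1 (CF–QRL).** The inputs are $\tau,\delta,T,K,K'$ and a non-increasing sequence $\{\beta_t\}\subset(0,\tau]$. For $t=0,\dots,T-1$:

1. *Explore.* If some $\pi\in\Pi_{K'}$ has $\widehat U_t(\pi)>\varepsilon_t^2/4$, let $\pi^t$ be such a policy.
2. *Plan.* Otherwise, let $v_t$ be the largest $v\in\mathcal V$ with $I_t^\star(v)\ge1-\tau+\beta_t/2$. Let $\pi^t$ attain $I_t^\star(v_t)$.
3. *Roll out* $\pi^t$ and update the counts.

The target $v_t$ exists because $I_t^\star(\min\mathcal V)=1$. Step 2 plans at the midpoint of the buffer interval $[\tau-\beta_t,\tau]$.

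When $K'=2K$, the tolerance $\varepsilon_t$ can be much larger than $\beta_t$. The model may then be too coarse to evaluate every policy to within $\beta_t$. The next proposition shows that it is still accurate enough for the policy selected.

**Proposition 1 (Accuracy of the planning step).** *On the event of Lemma 1, the following holds whenever Step 2 is reached. For every $v$ and every policy $\widehat\pi$ attaining $I_t^\star(v)$,*

$$p_K^\star(v)-\beta_t/3\ \le\ I_t^\star(v)\ \le\ p(\widehat\pi,v)+\beta_t/3 .$$

### 4.2 Theoretical Properties

#### 4.2.1 High-Probability Regret Upper Bound

**Theorem 1 (Regret of CF–QRL).** *Let $\beta=\beta_{T-1}$ and $T_\rho=\#\{t<T:\beta_t>\rho_{\tau,K}\}$. There is an absolute constant $C$ such that, in every MDP, with probability at least $1-\delta$:*

*(a) If $K'=K$, then*

$$\operatorname{Reg}_{\tau,K}(T)\le HT_\rho+C\iota^2\,\frac{S^2AH^2}{\beta^2}.$$

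*(b) If $K'=2K$, then*

$$\operatorname{Reg}_{\tau,K}(T)\le HT_\rho+C\iota^2\Big(\frac{SAH^4}{\beta^2}+\frac{K^{2/3}S^{10/3}AH^{10/3}}{\beta^{4/3}}\Big).$$

If a lower bound $\rho$ on the plateau is known, the constant buffer $\beta_t=\rho$ gives $T_\rho=0$. Otherwise one can use a decreasing schedule. The logarithmic schedule of [1] gives $T_\rho\le \mathrm e^{\tau/\rho_{\tau,K}}$.

#### 4.2.2 Information-Theoretic Lower Bound

**Theorem 2 (One label fewer does not suffice).** *Fix $\tau\in(0,1)$ and $K\ge1$. There are constants $c,C>0$, depending only on $\tau$ and $K$, with the following property. Let $\rho\in(0,1)$, $A\ge2$ and $\Lambda=\log(SAH/\rho)$, and suppose*

$$S\ge C\Lambda^5,\qquad H\ge C\Lambda,\qquad 1/\rho\ge C\Lambda^4,\qquad T\ge S^2AH/\rho^2. \tag{3}$$

*(a) For every $(2K-1)$-capped learner, there is an MDP with $\rho_{\tau,K}\ge\rho$ in which, with probability at least $5/8$,*

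$$\operatorname{Reg}_{\tau,K}(T)\ge c\,\frac{S^2AH^2}{\rho^2\Lambda^9}.$$

*(b) For a learner with any cap, the same conclusion holds with the bound $c\,SAH^2/\rho^2$.*

Part (b) is a standard bandit reduction, included for comparison. In both constructions no policy has a quantile above $V_K^\star$, so the bounds also hold without the positive part in the regret.

**Corollary 1 (The threshold at $2K$).** *Assume (3) and $\rho\le S^{-7/2}$. Let $\mathfrak R_{K,M}$ be the minimax expected regret of $M$-capped learners over MDPs with $\rho_{\tau,K}\ge\rho$. Then*

$$\mathfrak R_{K,M}=\widetilde\Theta\Big(\frac{S^2AH^2}{\rho^2}\Big)\qquad\text{for }K\le M\le2K-1,$$

$$\Omega\Big(\frac{SAH^2}{\rho^2}\Big)\le\mathfrak R_{K,M}\le\widetilde O\Big(\frac{SAH^4}{\rho^2}\Big)\qquad\text{for }M\ge2K.$$

*The constants depend on $\tau$ and $K$, and the tildes hide powers of $\log(SAHT/\rho)$.*

For example, take $A=2$, $H=\lceil\log^2S\rceil$, $\rho=S^{-4}$ and $T=S^{11}$, and let $S\to\infty$. Raising the cap from $K$ to $2K-1$ changes the minimax regret by at most logarithmic factors. The next label divides it by $S^{1-o(1)}$.

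## 5 Discussion

### 5.1 Toolkit Novelty

Two constructions meet at $2K$. Grafting (Lemma 3) shows that a policy in $\Pi_K$ that is nearly optimal in $\Pi_{2K}$ satisfies an approximate optimality principle on every branch. Its continuation values are then governed by a single distribution on the real line. The corridor (Lemma 4) forces a policy to count modulo $K$, and it erases any additional bit held with fewer than $2K$ labels.

### 5.2 Computational Aspects

Like EVI–BQ, Algorithm 1 relies on exact optimization, and we make no claim about its running time. Theorem 2 holds regardless of computation. In particular, it applies to every learner built on the one-law planner of [1].

### 5.3 Comparison with Prior Work

The confidence sets of [1] have $\ell_1$ radius of order $\sqrt{S/n}$ up to logarithms. Theorem 2 shows that the resulting extra factor of $S$ in the sample size is unavoidable below cap $2K$. Theorem 1 removes it from the leading term at cap $2K$.

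Theorem 2 of [1] states a lower bound of order $H\sqrt{AT}/\rho$ for every $T\ge c_0A/\rho^2$. It cannot hold over that whole range. Our Theorem 1(a), with $\Pi_K=\Pi_{\rm det}$ and $\delta=1/T$, gives expected regret $O(\log^2T)$ at fixed $\rho$. The bandit bound invoked in [1] requires a gap of order $\sqrt{A/T}$. At that scale it gives $HA/\rho^2$, which is consistent with our results.

### 5.4 Limitations and Future Research

Above the threshold, our bounds differ by a factor of $H^2$, and the linear term dominates only for small plateaus. The constant in Theorem 2(a) deteriorates polynomially with $K$. That theorem also concerns $\rho_{\tau,K}$ rather than the smaller quantity $\rho_\tau$. Sharpening these dependences and finding an efficient learner with $2K$ labels remain open.

## References

[1] M. Alipour-Vaezi, H. Zhong, S. Khodadadian. Risk-sensitive reinforcement learning with smoothed quantile objectives. arXiv:2608.22227, 2026.

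[2] M. Alipour-Vaezi, H. Zhong, K.-L. Tsui, S. Khodadadian. Optimistic reinforcement learning with quantile objectives. arXiv:2511.09652, 2025.

[3] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.

[4] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

[5] Y. Chen. Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960, 2026.

[6] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

[7] O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*, 2021.

[8] J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.

[9] C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.

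[10] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[11] X. Li, H. Zhong, M. L. Brandeau. Quantile Markov decision processes. *Operations Research*, 2022.

[12] A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

[13] P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.

[14] G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.

[15] K. Wang, N. Kallus, W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*, 2023.

## Appendix

### Proof of Theorem 1

Work on the event of Lemma 1. Consider an episode that reaches Step 2 and has $\beta_t\le\rho_{\tau,K}$. By Proposition 1,

$$I_t^\star(V_K^\star)\ge1-\tau+\rho_{\tau,K}-\beta_t/3\ge1-\tau+\beta_t/2,$$

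so $v_t\ge V_K^\star$. The same proposition gives $p(\pi^t,v_t)\ge1-\tau+\beta_t/6$. By (1), this episode has no regret. Every other episode has regret at most $H$, so it remains to count the exploration episodes.

Evaluate $Z_t$ on the actual trajectory of episode $t$, and let $U_t$ be its conditional mean given the past and $\pi^t$. Each triple $(h,s,a)$ contributes at most $1+400S\iota(1+\log T)\le400S\iota^2$ to $\sum_tZ_t$. Hence $\sum_tZ_t\le400S^2AH\iota^2$.

Since $\mathrm e^{-z}\le1-z/2$ on $[0,1]$, the variable $\exp\sum_t(U_t/2-Z_t)$ has mean at most one. Therefore, with probability at least $1-\delta/2$,

$$\sum_tU_t\le2\sum_tZ_t+2\log(2/\delta)\le1000S^2AH\iota^2.$$

By Lemma 2, every exploration episode has $U_t\ge\widehat U_t(\pi^t)/2>\varepsilon_{T-1}^2/8$. Consequently, with probability at least $1-\delta$,

$$\operatorname{Reg}_{\tau,K}(T)\le HT_\rho+\frac{8000S^2AH^2\iota^2}{\varepsilon_{T-1}^2}.$$

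Substituting (2) proves both parts. $\square$

### Proof of Theorem 2

Set

$$\kappa=\min\{\tau,1-\tau\},\quad n=\Big\lfloor\frac S{8K}\Big\rfloor,\quad \ell=\Big\lceil K\log\frac1\rho\Big\rceil,\quad J=2K\ell,\quad w=\Big\lfloor\frac H{8\ell}\Big\rfloor,\quad \eta=\frac\kappa{8\ell J}.$$

Unspecified rewards are zero, and surplus actions duplicate existing ones. State names may be reused at different stages.

**Entries.** Let $h_0=\lfloor H/4\rfloor$, and choose $d$ with $S/16<2^d\le S/8$. At $\bar s$, the policy either waits or moves to the root of a deterministic binary tree of depth $d$. It must leave $\bar s$ by stage $h_0-d-2$.

An *entry* consists of a leaf, a stage at which that leaf can be reached, and an action. Each deterministic policy uses exactly one entry. By (3), the number of entries satisfies

$$SAH/128\le B=(h_0-d-1)2^dA\le SAH.$$

Only the transitions out of entries will be unknown.

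Each entry has a parameter $\theta\in[-1/2,1/2]^n$, extended by $\theta_{-i}=-\theta_i$. Its outcomes are:

- *source* $(i,b)$, for $i\in\{\pm1,\dots,\pm n\}$ and $b\in\{0,1\}$, with probability $\kappa\,(1+(2b-1)\theta_i)/(4n)$;
- a *winning state* that pays exactly $w$ in total, with a probability $\omega$ specified below;
- a *losing state* that pays nothing, with the remaining probability.

**Corridors.** Source $(i,b)$ is held until stage $h_0$, and then pays $b/2$ for each of $w$ stages. The process next performs $\ell$ rounds in corridor $i$. In round $j$, it draws $\xi_j$ uniformly from $\{0,\dots,K-1\}$ and spends $w$ stages in a state indexed by $(i,\xi_j)$, earning $\xi_j/J$ per stage. It then passes through a *checkpoint* state indexed by $i$ alone.

At the last checkpoint, the accumulated reward is $yw/J$, where

$$y=bK\ell+\sum_{j=1}^\ell\xi_j\in\{0,\dots,J-1\}.$$

The number $y$ determines both $b=\lfloor y/(K\ell)\rfloor$ and the residue $x=y\bmod K$.

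**The final answer.** The last checkpoint of corridor $i$ is the root of its own deterministic binary tree, with $2K$ leaves at equal depth. By choosing a leaf, the policy gives an answer $(\widehat b,\widehat x)$. Define

$$\operatorname{loss}(y)=\tfrac12\mathbf 1\{\widehat x\ne x\}+\tfrac1{4\ell}\mathbf 1\{\widehat b\ne b\}\in[0,1].$$

The leaf moves to a state $Y\in\{0,\dots,J\}$ with distribution function

$$\mathbb P(Y\le z)=\frac{z+1-\operatorname{loss}(z)}J,\qquad z=0,\dots,J-1.$$

This function is nondecreasing, takes values in $[0,1]$, and depends only on the answer. State $Y$ pays $(J-Y)/J$ for $w$ stages. The total return is therefore $w+(y-Y)w/J$, which reaches $w$ exactly when $Y\le y$.

The construction uses at most $h_0+(\ell+2)w+\ell+\lceil\log_2(2K)\rceil\le H$ stages. Each stage needs at most $\max\{S/4+4n,\ 4Kn,\ J+1\}+3\le S$ states. Both inequalities follow from (3).

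**The value of an entry.** Let $\mathbb E$ denote expectation conditional on reaching a source. Then

$$p(\pi,w)=\omega+\frac\kappa J\big(\mathbb Ey+1-\mathbb E\operatorname{loss}(y)\big).$$

Since $\theta_{-i}=-\theta_i$, the bit $b$ is unbiased overall. Thus $\mathbb Ey$ depends on neither $\theta$ nor $\pi$. For a cutoff $m\in[0,1]$, choose

$$\omega=1-\tau-\kappa(\mathbb Ey+1)/J+\eta(1-m).$$

This is valid because $\omega\in[1-\tau-\kappa,1-\tau]\subseteq[0,1-\kappa]$.

Write $\Phi(\theta)=n^{-1}\sum_{i=1}^n|\theta_i|$. By Lemma 4, among policies using an entry with parameter $\theta$,

$$\begin{aligned}\max_{\Pi_K}p(\pi,w)&\ge1-\tau+\eta\,(\Phi(\theta)-m),\\ \max_{\Pi_{2K-1}}p(\pi,w)&\le1-\tau+\eta\,(\Phi(\theta)-m+\rho).\end{aligned}\tag{4}$$

**Two priors.** Let $D$ be the least integer with $D\equiv2\pmod4$ and $2^D\ge4n$. Set $\alpha=4D^2\rho/\eta$, which is at most $1/2$ by (3). Let

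$$\theta_i=\frac\alpha D\sum_{r=1}^D\chi_{ir},\qquad\chi_{ir}\in\{-1,1\},\quad 1\le i\le n.$$

Under the prior $\nu_0$, the signs are independent and uniform. Under $\nu_1$, they are conditioned on $\prod_r\chi_{ir}=1$ for every $i$. Lemma 5 gives

$$\Gamma:=\mathbb E_{\nu_1}|\theta_1|-\mathbb E_{\nu_0}|\theta_1|\ge\alpha/D^2=4\rho/\eta.$$

Set $m=\mathbb E_{\nu_0}|\theta_1|+\Gamma/2$.

Draw the parameter of one entry $e$ from $\nu_1$, and all other parameters independently from $\nu_0$. Call the resulting MDP *good* if $\Phi\ge m+\Gamma/4$ at $e$ and $\Phi\le m-\Gamma/4$ at every other entry. By Hoeffding's inequality and (3), it fails to be good with probability at most $B\exp(-n/(8D^4))\le1/8$.

The return exceeds $w$ with probability at most $\kappa\le1-\tau$, so every policy has $V^\pi\le w$. In a good MDP, (1) and (4) then give

$$V_K^\star=w,\qquad\rho_{\tau,K}\ge\eta\Gamma/4\ge\rho.$$

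Moreover, $\Gamma/4\ge\rho$, so any policy in $\Pi_{2K-1}$ using an entry other than $e$ has $p(\pi,w)\le1-\tau$. All returns are multiples of $w/J$. Such a policy therefore incurs regret at least $w/J$.

**Counting episodes.** Let $n_0=\lfloor nD/(8\alpha^2)\rfloor$ and $T_0=\lfloor Bn_0/8\rfloor$. By (3), $T_0\le T$. Lemmas 5 and 6 let us choose $e$ so that, with probability at least $3/4$, the learner uses it fewer than $n_0$ times in the first $T_0$ episodes.

With probability at least $5/8$, this happens and the MDP is good. Hence it happens with probability at least $5/8$ in some fixed good MDP. On that event, since $B\ge32$,

$$\operatorname{Reg}_{\tau,K}(T)\ge(T_0-n_0)\frac wJ\ge\frac{Bn_0w}{16J}.$$

Both $D$ and $\ell$ are $O(\Lambda)$. Thus $n_0=\Omega(S/(\rho^2\Lambda^7))$ and $w/J=\Omega(H/\Lambda^2)$, which proves (a).

**Part (b).** Keep the entries, but let each lead only to a winning or a losing state. The winning state now pays $H-h_0$ in total. Its probability is $1-\tau+\rho$ at entry $e$ and $1-\tau$ elsewhere. Then $\rho_{\tau,K}=\rho$, and every other entry costs $H-h_0$.

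The divergence between the two outcome laws is at most $\rho^2/(\tau(1-\tau))$. By Pinsker's inequality, Lemma 6 applies with $n_0=\lfloor\tau(1-\tau)/(32\rho^2)\rfloor$. The same count proves (b). $\square$

### Proof of Proposition 1

Drop the index $t$. Since Step 2 is reached, Lemma 2 gives $|\widehat p(\pi,v)-p(\pi,v)|\le\varepsilon$ for all $\pi\in\Pi_{K'}$. This proves the claim when $K'=K$.

Let $K'=2K$. The same estimate gives

$$I^\star(v)\ge p_{2K}^\star(v)-2\varepsilon. \tag{5}$$

*Lower inequality.* If $p_{2K}^\star(v)\ge p_K^\star(v)+2\varepsilon$, then (5) suffices. Otherwise, Lemma 3 applies to a policy $\pi\in\Pi_K$ attaining $p_K^\star(v)$. It gives $I^\star(v)\ge\widehat p(\pi,v)\ge p_K^\star(v)-\beta/3$.

*Upper inequality.* If $\widehat\pi\notin\Pi_K$, then $I^\star(v)=\widehat p(\widehat\pi,v)-\varepsilon\le p(\widehat\pi,v)$. If $\widehat\pi\in\Pi_K$, then (5) gives $p(\widehat\pi,v)\ge p_{2K}^\star(v)-3\varepsilon$, and Lemma 3 applies to $\widehat\pi$. $\square$

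### Proof of Corollary 1

The lower bounds follow from Theorem 2, since the regret is nonnegative. For the upper bounds, use Theorem 1 with $\beta_t=\rho$ and $\delta=1/T$. Take $K'=K$ if $M<2K$, and $K'=2K$ otherwise.

The failure event adds at most $H$ to the expected regret. In Theorem 1(b), the ratio of the second term in parentheses to the first is $(KS^{7/2}\rho/H)^{2/3}\le K^{2/3}$. $\square$

### Technical Lemmas

For a label $L$ at $(h,s)$ and a law $\mu$ on $\mathbb R$, let $p(L,\mu)$ be the probability under $P^\star$ that the remaining return reaches an independent target drawn from $\mu$. Define

$$\Psi_h(s,\mu)=\max_Lp(L,\mu),$$

where $L$ ranges over the labels at $(h,s)$ of all $K$-capped systems. The function $\Psi$ does not depend on the data.

**Lemma 1 (Confidence event).** *With probability at least $1-\delta/2$, the following holds for all $t,h,s,a$ with $u=u_h^t(s,a)<1$. Write $\widehat P$ and $P^\star$ for the corresponding rows. Then*

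$$|(\widehat P-P^\star)f|\le\tfrac1{10}\Big(\sqrt{u\operatorname{Var}_{\widehat P}(f)}+u\Big)\quad\text{for all }f\in[0,1]^S, \tag{6}$$

$$|(\widehat P-P^\star)\Psi_{h+1}(\cdot,\mu)|\le\tfrac12\sqrt{Hu/S}\quad\text{for all }\mu. \tag{7}$$

*Proof.* Draw the successors of every row in advance. Fix a row and a sample size $N$ with $400S\iota<N\le T$, so that $u=400S\iota/N$.

For (6), we use the empirical Bernstein inequality [12, Theorem 4]. For fixed $f\in[0,1]^S$ and $N\ge2$, with probability at least $1-4\mathrm e^{-z}$,

$$|(\widehat P-P^\star)f|\le\sqrt{\frac{2z\operatorname{Var}_{\widehat P}(f)}{N-1}}+\frac{7z}{3(N-1)}.$$

Apply it with $z=S\iota$ to every $f\in\{0,1/N,\dots,1\}^S$. The failure probability is at most $4(2T\mathrm e^{-\iota})^S\le8T\mathrm e^{-\iota}$.

Rounding a general $f$ down to this grid changes the left side and the standard deviation by at most $1/N$ each. The resulting bound is $2\sqrt{z\operatorname{Var}_{\widehat P}(f)/N}+8z/N$. Since $z/N=u/400$, this implies (6).

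For (7), we use chaining. Let $\mathcal Y$ consist of all reward sums over the stages after $h$, together with one larger number. Then $|\mathcal Y|\le\mathrm e^{H\iota}$. Every target is equivalent to one in $\mathcal Y$, so we may assume that $\mu$ is supported there.

Let $\mu_j$ be uniform on the quantiles $Q_{k/2^j}(\mu)$, $k=1,\dots,2^j$. The probability of reaching $Q_q(\mu)$ from $L$ is nonincreasing in $q$. Its integral over $q\in(0,1]$ is $p(L,\mu)$, and its right Riemann sum is $p(L,\mu_j)$. Hence $p(L,\mu_j)$ is nondecreasing in $j$ and lies in $[p(L,\mu)-2^{-j},p(L,\mu)]$.

Put $\psi_j=\Psi_{h+1}(\cdot,\mu_j)$ and $\psi_{-1}=0$. Taking maxima over $L$ gives

$$\Psi_{h+1}(\cdot,\mu)=\sum_{j\ge0}(\psi_j-\psi_{j-1}),\qquad0\le\psi_j-\psi_{j-1}\le2^{1-j}.$$

The $j$th increment is determined by $2^j$ elements of $\mathcal Y$, so it has at most $\exp(2^jH\iota)$ possible values. By Hoeffding's inequality, all of them have deviation at most $2^{1-j/2}\sqrt{H\iota/N}$, except with probability $2\exp(-2^jH\iota)$.

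Summing over $j$ bounds the deviation by $7\sqrt{H\iota/N}\le\frac12\sqrt{Hu/S}$, except with probability $4\mathrm e^{-\iota}$. A union bound over rows and sample sizes costs at most $12SAHT^2\mathrm e^{-\iota}=\delta/2$. $\square$

For the next two lemmas, fix an episode, drop its index, and assume the event of Lemma 1. Let $p^{(k)}(\pi,v)$ be the probability of reaching $v$ when the first $k$ transitions follow $\widehat P$ and the others follow $P^\star$. Thus $p^{(0)}=p$ and $p^{(H)}=\widehat p$.

**Lemma 2 (Crude accuracy).** *Let $\pi$ be deterministic, and let $U(\pi)$ be the mean of $Z$ under $\pi$ and $P^\star$. For all $k$ and $v$,*

$$|p^{(k)}(\pi,v)-p(\pi,v)|\le2\sqrt{\widehat U(\pi)},\qquad\widehat U(\pi)\le2U(\pi).$$

*Proof.* Let $F$ be a $[0,1]$-valued function of the trajectory. Let $X_h$ be its mean when the first $h$ transitions are given and the others follow $P^\star$. Write $\widehat{\mathbb E}$ for expectation under $\pi$ and $\widehat P$. Under this law, let $\Delta_h$ and $v_h$ be the conditional mean and variance of $X_{h+1}-X_h$ given the history. Then $\Delta_h=(\widehat P-P^\star)X_{h+1}$.

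Write $u_h=u_h(S_h,A_h)$. Let $\sigma$ be the first $h$ with $u_0+\dots+u_h\ge1$, or $H$ if there is none. This is a stopping time, and both $\sum_{h<\sigma}u_h$ and $\mathbf 1\{\sigma<H\}$ are at most $Z$. Set $\Xi=\widehat{\mathbb E}\sum_{h<\sigma}|\Delta_h|$.

For $\phi(x)=2x-x^2$, the conditional mean of $\phi(X_{h+1})$ is

$$\phi(X_h+\Delta_h)-v_h\le\phi(X_h)+2|\Delta_h|-v_h.$$

Summing over $h<\sigma$ gives $\widehat{\mathbb E}\sum_{h<\sigma}v_h\le2X_0+2\Xi$. By (6) and Cauchy–Schwarz,

$$10\Xi\le\sqrt{(2X_0+2\Xi)\widehat U}+\widehat U\le\sqrt{2X_0\widehat U}+\Xi+\tfrac32\widehat U.$$

Therefore $\Xi\le\frac16\big(\sqrt{X_0\widehat U}+\widehat U\big)$. Stopping at $\min\{k,\sigma\}$ now shows that

$$|\widehat{\mathbb E}X_k-X_0|\le\Xi+\widehat U\le2\sqrt{\widehat U}.$$

Taking $F$ to indicate that the return reaches $v$ proves the first claim.

For the second, take $F=Z$, so that $X_\sigma=Z$ and $X_0=U$. Then $\widehat U\le U+\Xi\le\frac{13}{12}U+\frac14\widehat U$. $\square$

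**Lemma 3 (Grafting).** *Let $K'=2K$, and suppose $\widehat U\le\varepsilon^2/4$ on all of $\Pi_{2K}$. If $\pi\in\Pi_K$ and $p(\pi,v)\ge p_{2K}^\star(v)-3\varepsilon$, then*

$$|\widehat p(\pi,v)-p(\pi,v)|\le\beta/3.$$

*Proof.* Fix a $K$-capped system for $\pi$. For a label $L$ at a stage $h<H$, let $d_L$ be the probability of reaching it under $\widehat P$. Ignore labels with $d_L=0$. Let $\widehat P_L$, $P_L^\star$ and $u_L$ refer to the row played by $L$.

Let $\mu_L$ be the law under $\widehat P$, conditional on reaching $L$, of the remaining target $v-\sum_{k\le h}r_k(S_k,A_k)$. Define

$$f_L(s')=p(L_{s'},\mu_L),\qquad g_L(s')=\Psi_{h+1}(s',\mu_L)-f_L(s')\in[0,1].$$

Given $L$, the next state is independent of the accumulated reward. Telescoping over the probabilities $p^{(k)}$ therefore gives

$$\widehat p(\pi,v)-p(\pi,v)=\sum_Ld_L\,(\widehat P_L-P_L^\star)f_L. \tag{8}$$

Fix one pair $(L,s')$. Add to the system of $\pi$ a $K$-capped system attaining $\Psi_{h+1}(s',\mu_L)$, and redirect the $s'$-pointer of $L$ to the maximizing label. The resulting policy $\pi'$ belongs to $\Pi_{2K}$. By Lemma 2,

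$$d_L\widehat P_L(s')g_L(s')=p^{(h+1)}(\pi',v)-p^{(h+1)}(\pi,v)\le p(\pi',v)-p(\pi,v)+2\varepsilon\le5\varepsilon.$$

There are at most $KHS^2$ such pairs, so

$$\sum_Ld_L\widehat P_Lg_L\le5KHS^2\varepsilon. \tag{9}$$

Apply (7) to $\Psi_{h+1}(\cdot,\mu_L)$ and (6) to $g_L$, whose empirical variance is at most $\widehat P_Lg_L$. This yields

$$|(\widehat P_L-P_L^\star)f_L|\le\tfrac12\sqrt{Hu_L/S}+\tfrac1{10}\sqrt{u_L\widehat P_Lg_L}+u_L. \tag{10}$$

The inequality also holds trivially when $u_L=1$.

On every trajectory, $\sum_hu_h\le HZ$ and $\sum_h\sqrt{u_h}\le\sqrt{HZ}+HZ$. Also $H\varepsilon^2\le1$ by (2). Hence

$$\sum_Ld_Lu_L\le H\varepsilon^2/4,\qquad\sum_Ld_L\sqrt{u_L}\le\sqrt H\,\varepsilon.$$

Combining these bounds with (8)–(10) and Cauchy–Schwarz,

$$|\widehat p(\pi,v)-p(\pi,v)|\le\frac{H\varepsilon}{2\sqrt S}+\frac{\sqrt5}{20}HS\sqrt K\,\varepsilon^{3/2}+\frac{H\varepsilon^2}4\le\frac12\Big(\frac{H\varepsilon}{\sqrt S}+HS\sqrt K\,\varepsilon^{3/2}\Big).$$

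By (2), this is at most $\beta/3$. $\square$

The remaining lemmas concern the construction in the proof of Theorem 2.

**Lemma 4 (The corridor erases the bit).** *Fix an entry with parameter $\theta$. Conditional on corridor $i$, every policy in $\Pi_{2K-1}$ using this entry has expected loss at least $(1-|\theta_i|-\rho)/(8\ell)$. One policy in $\Pi_K$ using this entry has expected loss $(1-|\theta_i|)/(8\ell)$ in every corridor $i$.*

*Proof.* Let $x_j=(\xi_1+\dots+\xi_j)\bmod K$. For the second claim, store $x_j$ in the label, and answer with $x_\ell$ and the more likely value of $b$ in corridor $i$.

For the first claim, let $q$ be the probability that $\widehat x\ne x_\ell$. The answer is a function of the label at checkpoint $j$ and the later increments. These increments are independent of that label and of $x_j$. We can therefore fix them so that the conditional error is at most $q$. Subtracting their sum from $\widehat x$ gives a decoder that maps labels at checkpoint $j$ to residues and recovers $x_j$ with error at most $q$.

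There are at most $2K-1$ labels at this checkpoint. Hence some residue $z_j$ has at most one preimage under the decoder.

Run the policy twice with the same increments, once from $b=0$ and once from $b=1$. Suppose that $x_j=z_j$ for some $j$ and that both runs are decoded correctly there. They then have the same label, so they give the same final answer.

The residues $x_1,\dots,x_\ell$ are independent and uniform. The probability that $x_j\ne z_j$ for all $j$ is thus $(1-1/K)^\ell\le\rho$. Each value of $b$ has probability at least $1/4$, so the decoding error probabilities of the two runs sum to at most $4q$ at each checkpoint. The two answers therefore differ with probability at most $\rho+4\ell q$.

When the answers agree, one run is wrong about $b$. Consequently,

$$\mathbb P(\widehat b\ne b)\ge\frac{1-|\theta_i|}2\,(1-\rho-4\ell q)\ge\frac{1-|\theta_i|-\rho}2-2\ell q.$$

Dividing by $4\ell$ and adding $q/2$ proves the claim. $\square$

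**Lemma 5 (Parity priors).** *We have $\Gamma\ge\alpha/D^2$. For $n_0\le nD/(8\alpha^2)$, the laws of the first $n_0$ outcomes of an entry under $\nu_0$ and $\nu_1$ are within total variation distance $1/8$.*

*Proof.* For each $i$, the density of $\nu_1$ with respect to $\nu_0$ is $1+\prod_r\chi_{ir}$. Let $W=\sum_{r\ge3}\chi_{1r}$, which is even. Averaging $\chi_{11}\chi_{12}|W+\chi_{11}+\chi_{12}|$ over the first two signs gives

$$\tfrac14\big(|W+2|-2|W|+|W-2|\big)=\mathbf 1\{W=0\}.$$

When $W=0$, the other signs have product $(-1)^{(D-2)/2}=1$. Hence $\Gamma=(\alpha/D)\,\mathbb P(W=0)$. Zero is the most likely of the $D-1$ values of $W$, so $\Gamma\ge\alpha/D^2$.

A source outcome can be generated as follows. Choose $(i,r)$ uniformly from $[n]\times[D]$, and observe a sign $\zeta$ with mean $\alpha\chi_{ir}$. With an independent fair sign $s$, output corridor $si$ and the bit given by $2b-1=s\zeta$. Revealing $(i,r,\zeta)$ can only increase the total variation distance.

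Condition on which outcomes are sources and on their indices. These have the same law under both priors. Let $N_{ir}$ count the occurrences of $(i,r)$, and let $\bar\chi_{ir}$ be the posterior mean of $\chi_{ir}$ under $\nu_0$.

The observations for different $i$ are independent under both priors, and block $i$ has likelihood ratio $1+\prod_r\bar\chi_{ir}$. The conditional distance is therefore at most

$$\tfrac12\sum_i\prod_r\mathbb E_{\nu_0}|\bar\chi_{ir}|.$$

Each factor equals the total variation distance between $N_{ir}$ independent signs of mean $\alpha$ and of mean $-\alpha$. The divergence per sign is at most $4\alpha^2$, so Pinsker's inequality bounds the factor by $\alpha\sqrt{2N_{ir}}$.

The multinomial counts satisfy $\mathbb E\prod_rN_{ir}\le(n_0/(nD))^D$. By Jensen's inequality, the unconditional distance is at most

$$\frac n2\Big(\frac{2\alpha^2n_0}{nD}\Big)^{D/2}\le n\,2^{-D-1}\le\frac18.\qquad\square$$

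**Lemma 6 (An overlooked entry).** *Suppose the laws of the first $n_0\ge1$ outcomes under two priors $\nu_0,\nu_1$ are within total variation distance $1/8$. For every learner, there is an entry $e$ with the following property. If $e$ is drawn from $\nu_1$ and the other entries independently from $\nu_0$, then with probability at least $3/4$, the learner uses $e$ fewer than $n_0$ times in the first $T_0=\lfloor Bn_0/8\rfloor$ episodes.*

*Proof.* First draw all entries from $\nu_0$. Some entry $e$ is used at most $T_0/B\le n_0/8$ times in expectation. By Markov's inequality, it is used fewer than $n_0$ times with probability at least $7/8$.

Now change the prior of $e$ to $\nu_1$. Couple the two experiments so that they share all randomness outside $e$, and so that the first $n_0$ outcomes of $e$ agree with probability at least $7/8$. When both events hold, the two runs coincide for $T_0$ episodes. $\square$
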